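\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bmem}{\mathbf{m}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}

\title{The Complexity of Simultaneous Perception-Action Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In simultaneous perception-action design, an agent controls a discounted Markov decision process through a sensor of its own choosing and pays $\beta$ per nat of directed information. We determine, up to constant factors in the exponent, how the resources needed for this problem grow with the number $n$ of states. The governing exponent is $\kappa=\beta\log|A|/\epsilon$, where $A$ is the action set and $\epsilon$ is the permitted excess cost per step. Fix $A$, $\beta$ and $\epsilon$. For every model, discount factor and initial belief, an invariant set of $O(n^{\kappa+1})$ beliefs suffices, and some models require $n^{\kappa-1-o(1)}$ beliefs. A controller that is allowed to forget needs only $O(n^{\kappa/2+1})$ memory states, and some models require $n^{\kappa/3-O(\sqrt\kappa)}$. For rational data, both designs can be computed in time polynomial in $n^\kappa$ and the input length. Under the exponential time hypothesis, approximating the optimal cost takes time $n^{\Omega(\kappa)}$ for every sufficiently large $\kappa$. If the action set may grow with $n$, this lower bound holds even when actions do not affect the state. Approximation to within $n^{-\delta}$ is PSPACE-hard for every fixed $\delta>0$.
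\end{abstract}

\noindent\textit{Key words:} Perception costs; Directed information; Finite-memory control; Computational complexity.

\section{Introduction}

An agent that pays for what it perceives must decide both what to look at and what to do. \citet{sims} proposed pricing the first decision by mutual information, and \citet{srm} brought this proposal to the control of Markov processes. For finite Markov decision processes (MDPs), \citet{htt} formulated the joint problem as \emph{simultaneous perception-action design} (SPADE). The agent chooses a new observation kernel at every step and is charged for the directed information that it receives. Their \emph{method of invariant finite belief sets} uses this freedom to keep every posterior inside a prescribed finite set, on which value iteration can be carried out exactly.

The cost of the method depends on the size of that set. A grid that resolves probabilities of order $1/n$ on $n$ states has exponentially many points, and Hibbard et al.\ leave the construction of sets of practical size as an open problem. Behind it lies a more basic question: does the freedom to design the sensor make planning tractable? In the linear-quadratic-Gaussian case it leads to a semidefinite program \citep{tem}. For a partially observable MDP (POMDP), whose sensor is fixed, finite-horizon planning is PSPACE-hard \citep{pt} and the optimal long-run average cost cannot be approximated by any algorithm \citep{mhc}.

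Earlier work on the finite-state problem is mostly structural. \citet{ssm} and \citet{mx} show that observations can be identified with actions, and they derive optimality conditions. \citet{tss} give an Arimoto--Blahut iteration for a related nonconvex formulation. \citet{ack1} relate the minimum directed information to coding rates. \citet{ack2} reduce the average-cost problem to a program of constant size when the next state depends only on the last action. They regard the general case as intractable because it is a limit of exponentially large programs. We know of no earlier hardness theorem for SPADE, and of no earlier matching bounds on its dependence on $n$.

For POMDPs, recent complexity results assume a sufficiently informative sensor \citep{gmr,acl}, and \citet{kes} bound the loss caused by finite memory through Fano's inequality. Lower bounds of this kind rely on keeping the state hidden. A SPADE agent can buy the entire state for at most $\beta\log n$, or any function of it for less, so they do not transfer directly.

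We show that SPADE is governed by the exponent $\kappa=\beta\log|A|/\epsilon$, where $\epsilon$ is the permitted excess cost per step. The results are as follows, with $\Lambda$ denoting the length of a rational input.

\begin{center}
\begin{tabular}{lll}
\hline
Resource & Always sufficient & Necessary in the worst case\\
\hline
Beliefs & $4|A|\,n^{\kappa+1}$ & $n^{\kappa-1-o(1)}$\\
Memory states & $4|A|\,n^{\kappa/2+1}$ & $n^{(\kappa-\sqrt{2\kappa}-7)/3-o(1)}$\\
Time to approximate the optimum & $(\Lambda n^{\kappa})^{O(1)}$ & $n^{\Omega(\kappa)}$, under ETH, for large $\kappa$\\
\hline
\end{tabular}
\end{center}

The upper bounds (Theorem~\ref{thm:upper}) hold for each given initial belief and every discount factor. They need no mixing or regularity assumption. The lower bounds (Theorems~\ref{thm:beliefs}--\ref{thm:time}) hold for fixed $A$, $\beta$ and $\epsilon$ as $n\to\infty$, with bounded costs and discount factors close to one. Only the last uses the exponential time hypothesis (ETH). Thus the size of the best belief set is polynomial in $n$, and its worst-case degree is within one of $\kappa$. For large $\kappa$, a controller that does not maintain the exact posterior needs only about the square root of that size. We also show that accuracy $n^{-\delta}$ is PSPACE-hard, and that for large action sets the ETH bound holds even for an uncontrolled Markov chain (Theorem~\ref{thm:passive}).

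The upper bounds come from periodic restarts. Restarts are familiar from zero-delay coding \citep{wly}, and a horizon of order $\log n/\epsilon$ is known to suffice for predicting a hidden Markov process \citep{sklv}. We use two kinds of restart. The agent may \emph{reveal} the state, at the price of the entropy of its belief, or \emph{forget} its history, at the price of $\log n$ minus that entropy. Choosing the cheaper one halves the exponent.

The lower bounds are the main contribution. In each of them the environment draws a secret key and uses it to process the agent's actions. Verifiers of this kind come from the theory of space-bounded interactive proofs \citep{condon,ccmtv}, where the key is hidden from the prover. Here the agent may buy any information about the key at any time. We show that an agent lacking the required resource must, at best, pay for nearly the whole key.

\section{Notation}

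Logarithms are natural unless a base is shown. Random variables are bold, $z_{1:t}=(z_1,\dots,z_t)$, and $[L]=\{1,\dots,L\}$. The field with $q$ elements is $\F_q$. The simplex over $S$ is $\Delta(S)$, and its vertices are $e_s$. For $x\in\R_+^S$ we put
\[
|x|=\sum_s x(s),\qquad H(x)=\sum_s x(s)\log\frac{|x|}{x(s)} .
\]
This extension of entropy is concave and positively homogeneous, and $0\le H(x)\le|x|\log|S|$.

\section{Simultaneous Perception-Action Design}

\subsection{Perception Model}

A \emph{model} consists of a set $S$ of $n\ge2$ states, a finite set $A$ of at least two actions, transition probabilities $T(s'|s,a)$, costs $C(s,a)\ge0$, a discount factor $\gamma\in(0,1)$, and an initial belief $b_1\in\Delta(S)$. We write $C_a=C(\cdot,a)$ and $(T_ax)(s')=\sum_sT(s'|s,a)x(s)$.

A \emph{strategy} $\sigma$ specifies, for each $t$, a finite observation alphabet, a kernel $\mathcal P_t(z_t|s_t,z_{1:t-1})$, and an action $a_t$ as a function of $z_{1:t}$. Randomized actions are covered, since independent randomness can be added to $z_t$ free of charge. The prior belief $b_t$ and the posterior belief $\hat b_t$ are the conditional laws of $\bs_t$ given $\bz_{1:t-1}$ and $\bz_{1:t}$. For a price $\beta>0$, the cost of $\sigma$ is
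\begin{equation}\label{eq:J}
J(\sigma)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Big(\beta I(\bs_t;\bz_t|\bz_{1:t-1})+\E\,C(\bs_t,\ba_t)\Big).
\end{equation}
This is the objective of \citet{htt}, multiplied by $1-\gamma$ to make it a cost per step. Let $J^*=\inf_\sigma J(\sigma)$. A strategy is \emph{$\epsilon$-optimal} if $J(\sigma)\le J^*+\epsilon$. The proof of Lemma~\ref{lem:flow}(b) shows that infinite observation alphabets would not lower $J^*$.

\subsection{Belief Sets and Controllers}

A strategy \emph{operates on} a finite set $\hat{\mathcal B}\subset\Delta(S)$ if $\hat b_t\in\hat{\mathcal B}$ almost surely for all $t$. Given a set $\hat{\mathcal B}$ that contains the vertices, the method of invariant finite belief sets finds the best strategy that operates on it.

A \emph{controller with $M$ memory states} is a strategy driven by a variable $\bmem_t$ with $M$ possible values and a fixed initial value. The observation is drawn from a kernel $\mathcal P(z_t|s_t,m_{t-1})$, and $(a_t,m_t)$ is a function of $(m_{t-1},z_t)$. The memory need not determine the posterior. The cost is still \eqref{eq:J}.

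\subsection{Main Problem}

We ask how many beliefs and how many memory states an $\epsilon$-optimal strategy needs, and how long it takes to compute $J^*$ to within $\epsilon$. Algorithms receive $T$ and $C$ as explicit tables of rational numbers. Throughout,
\[
\kappa=\frac{\beta\log|A|}{\epsilon},\qquad\text{so that}\qquad |A|^{\beta\log n/\epsilon}=n^\kappa .
\]

\section{Method of Revealing and Forgetting}

\subsection{A Convex Form of the Objective}

For $a\in A$ and $x\in\R_+^S$, define
\[
g_a(x)=C_a^\top x+\beta\gamma H(T_ax)-\beta H(x).
\]
For a nonempty word $w$ over $A$, the symbols $g_w$ and $T_w$ refer to its last letter. A \emph{flow with source} $p\in\R_+^S$ is a family of vectors $x_w\in\R_+^S$, one for each nonempty word, such that
\[
\sum_{a\in A}x_a=p,\qquad \sum_{a\in A}x_{wa}=\gamma T_wx_w .
\]
Let $W(p)$ be the infimum of $\sum_wg_w(x_w)$ over these flows. Parts (a) and (b) of the next lemma restate, in our setting, reductions due to \citet{ssm} and \citet{mx}.

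\begin{lemma}\label{lem:flow}
The infimum defining $W$ is attained, $|W(p)|\le\mathrm{const}\cdot|p|$, and the following hold.
\begin{itemize}
\item[(a)] Each $g_a$, and $W$, is positively homogeneous and subadditive.
\item[(b)] $J^*=(1-\gamma)\big(\beta H(b_1)+W(b_1)\big)$.
\item[(c)] $\sum_sW(p(s)e_s)\le W(p)+\beta H(p)$ for all $p\in\R_+^S$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\subsection{A Finite Program}

Fix an integer $L\ge1$. We build a forest with $n+2$ roots: a starting root $\circ$, a blank root $\bot$, and one root for each $s\in S$. Below each root is the tree of words of length at most $L$, in which every word of length $L$ appears twice, as a \emph{revealing} leaf and as a \emph{forgetting} leaf with the same parent. Let $\mathsf R$ and $\mathsf F$ be the two sets of leaves.

Each node $v$ other than a root has an action $a(v)$, which is its last letter, a variable $x_v\in\R_+^S$, and an outflow $p_v=\gamma T_{a(v)}x_v$. The outflows of the roots are
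\begin{equation}\label{eq:roots}
p_\circ=b_1,\qquad p_s=\sum_{v\in\mathsf R}p_v(s)\,e_s,\qquad p_\bot=\sum_{v\in\mathsf F}p_v .
\end{equation}
We call $x=(x_v)$ \emph{feasible} if
\begin{equation}\label{eq:feas}
\sum_{v\text{ child of }v'}x_v=p_{v'}\qquad\text{for every node $v'$ that is not a leaf.}
\end{equation}
The objective is $F(x)=\beta H(b_1)+\sum_vf_v(x_v)$, where
\[
f_v(x)=\begin{cases}
g_{a(v)}(x),&v\notin\mathsf F,\\
C_{a(v)}^\top x+\beta\gamma|x|\log n-\beta H(x),&v\in\mathsf F.
\end{cases}
\]
The constraints are linear, and every $f_v$ is convex and positively homogeneous. The \emph{restricted program} has the additional constraints $x_v=0$ for $v\in\mathsf F$.

\begin{lemma}\label{lem:realize}
Every feasible $x$ defines a controller $\sigma$ with at most $4n|A|^L$ memory states and $J(\sigma)\le(1-\gamma)F(x)$. If $x$ is feasible for the restricted program, then $\sigma$ operates on a set of at most $4n|A|^L$ beliefs that contains the vertices.
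\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

The controller walks down the forest. From a revealing leaf it observes the state $s$ and continues from the root $s$. From a forgetting leaf it continues from $\bot$.

\begin{lemma}\label{lem:restart}
We have $(1-\gamma)\min F\le J^*+\beta\log n/(2L)$. For the restricted program, $(1-\gamma)\min F\le J^*+\beta\log n/L$.
\end{lemma}

\begin{proof}
We construct vectors $x^k$ in generations $k=0,1,\dots$. In generation $k$, each root $r$ has a source $p_r^k$. Initially $p^0_\circ=b_1$ and the other sources vanish. For each $r$, take an optimal flow with source $p_r^k$ and copy its first $L$ levels onto the tree of $r$. A vector at level $L$, with outflow $p$, goes to the revealing leaf if $H(p)\le\frac12|p|\log n$, and to the forgetting leaf otherwise. This defines $x^k$ and the leaf outflows $p_v^k$. The next sources are given by \eqref{eq:roots}, except that $p_\circ^{k+1}=0$. The leaf outflows of generation $k$ have total mass $\gamma^{(k+1)L}$.

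Put $\Phi_k=\sum_rW(p_r^k)$. The discarded part of a flow below a leaf $v$ is a flow with source $p_v^k$, so
\[
\Phi_k\ge\sum_vg_{a(v)}(x_v^k)+\sum_{v\in\mathsf R\cup\mathsf F}W(p_v^k).
\]
Parts (a) and (c) of Lemma~\ref{lem:flow} give
\[
\Phi_{k+1}\le\sum_{v\in\mathsf R\cup\mathsf F}W(p_v^k)+\beta\sum_{v\in\mathsf R}H(p_v^k).
\]
Combining these with the definition of $f_v$ and the rule for choosing leaves, we obtain
\begin{align*}
\sum_vf_v(x_v^k)&\le\Phi_k-\Phi_{k+1}+\beta\sum_{v\in\mathsf R}H(p_v^k)+\beta\sum_{v\in\mathsf F}\big(|p_v^k|\log n-H(p_v^k)\big)\\
&\le\Phi_k-\Phi_{k+1}+\tfrac12\beta\gamma^{(k+1)L}\log n .
\end{align*}
The sum $x=\sum_kx^k$ is feasible. Each $f_v$ is continuous and subadditive, $\Phi_0=W(b_1)$, and $\Phi_k\to0$. Therefore
\[
F(x)\le\beta H(b_1)+W(b_1)+\frac{\beta\log n}{2}\cdot\frac{\gamma^L}{1-\gamma^L}.
\]
The first claim follows from Lemma~\ref{lem:flow}(b) and $(1-\gamma)\gamma^L/(1-\gamma^L)\le1/L$. For the second, always choose the revealing leaf and use $H(p)\le|p|\log n$.
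\end{proof}

\subsection{Approximation of the Optimal Cost}

\begin{lemma}\label{lem:lp}
Let the data and $\eta>0$ be rational. For either program, one linear program yields a rational feasible $x$ with $(1-\gamma)(F(x)-\min F)\le2\eta$, and a number within $\eta$ of $(1-\gamma)\min F$. The time is polynomial in the input length, $n|A|^L$ and $\beta/\eta$.
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\begin{theorem}\label{thm:upper}
For every model and all $\beta,\epsilon>0$, the following hold.
\begin{itemize}
\item[(a)] Some $\epsilon$-optimal strategy operates on a set of at most $4|A|\,n^{\kappa+1}$ beliefs that contains the vertices.
\item[(b)] Some $\epsilon$-optimal controller has at most $4|A|\,n^{\kappa/2+1}$ memory states.
\item[(c)] Let the model, $\beta$ and $\epsilon$ be rational, of total length $\Lambda$. In time $(\Lambda n^\kappa)^{O(1)}$ one can compute $J^*$ to within $\epsilon$, together with strategies as in (a) and (b) whose size bounds are larger by a factor $|A|$.
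\end{itemize}
\end{theorem}

\begin{proof}
Let $\lambda=\beta\log n/\epsilon$ for the restricted program and $\lambda=\beta\log n/(2\epsilon)$ for the full one. The loss in Lemma~\ref{lem:restart} is then $\epsilon\lambda/L$. Taking $L=\lceil\lambda\rceil$ in Lemma~\ref{lem:realize} gives (a) and (b). For (c), compute an integer $L\in[\lambda+\frac12,\lambda+2]$, so that $\epsilon\lambda/L\le\epsilon-\epsilon/(2L)$. Apply Lemma~\ref{lem:lp} with $\eta=\epsilon/(4L)$, for which $\beta/\eta=O(L^2)$, and then Lemma~\ref{lem:realize}.
\end{proof}

\section{Method of Keyed Tests}

\subsection{The Price of a Secret Key}

A \emph{keyed test} consists of a length $L$, a set $D\subseteq[L]$ of $\nu$ \emph{dictated} steps, a finite set $U$ of register values, update maps $G_t:U\times A\to U$, an accepting set $U_+\subseteq U$, and a set of \emph{keys} $\Theta\subseteq U$ with $1\le|\Theta|\le|A|^L$.

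The test defines a model that runs in episodes of $L$ steps. At the start of an episode, the register is set to a fresh uniform key. At step $t$ of the episode, the state displays a fresh uniform \emph{prompt} from $A$, and the action $a$ changes the register from $u$ to $G_t(u,a)$. The episode \emph{passes} if the action equals the prompt at every dictated step and the final register lies in $U_+$. Otherwise it \emph{fails}, and every step of the next episode costs $\bar c$, a fixed number in $[2\beta\log|A|,\,3\beta\log|A|]$. All other costs are zero.

The state records the step, the register, the prompt, whether a prompt has been miscopied, and whether the previous episode failed. There are $4L|A||U|$ states, and unreachable states may be added. The initial belief is the law of the start of an episode with no penalty due. We set $1-\gamma=1/(4L^2|A|)$.

Fix a strategy and an episode, and let $\bz$ be the entire observation history through the last step of that episode. Let $\Theta(z)$ be the set of keys that have positive probability jointly with the event that $\bz=z$ and the episode passes. For $d\ge1$, call the episode \emph{$d$-private} if it passes and $|\Theta(\bz)|>d$. The \emph{information of the episode} is the sum of $I(\bs_t;\bz_t|\bz_{1:t-1})$ over its steps.

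\begin{lemma}\label{lem:test}
Let $\sigma$ be any strategy for a keyed test.
\begin{itemize}
\item[(a)] If each episode is $d$-private with probability at most $\rho$, then
\[
J(\sigma)\ge\frac\beta L\Big(\nu\log|A|+(1-\rho)\log|\Theta|-\log(9d)\Big).
\]
\item[(b)] If each episode passes almost surely and has information at most $I_0\le2L\log|A|$, then $J(\sigma)\le\beta(I_0+1)/L$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\bxi$ consist of the key and the dictated prompts of one episode. It is uniform, with entropy $h=\nu\log|A|+\log|\Theta|\le2L\log|A|$, and it is independent of the observations of earlier episodes. We may regard all keys and prompts as drawn in advance, so $\bz_t$ is independent of $\bxi$ given $(\bs_t,\bz_{1:t-1})$. By the chain rule and data processing, the information $I$ of the episode satisfies
\begin{equation}\label{eq:dp}
I\ge\sum_tI(\bxi;\bz_t|\bz_{1:t-1})=I(\bxi;\bz),
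\end{equation}
where the sum is over the steps of the episode.

The episode either fails, or is $d$-private, or passes with $|\Theta(\bz)|\le d$. When it passes, the dictated prompts equal the actions and so are determined by $\bz$. Conditioning on which of the three cases occurs gives
\[
H(\bxi|\bz)\le\log3+h\Pr(\text{fail})+\rho\log|\Theta|+\log d .
\]
Since $\bar cL\ge\beta h$, it follows that
\[
\beta I+\bar cL\Pr(\text{fail})\ge B:=\beta\big(h-\rho\log|\Theta|-\log(3d)\big).
\]
We may assume $B>0$. For episode $j=0,1,\dots$, the nonnegative costs on the left are incurred by time $(j+2)L$, and no cost is counted for two episodes. Hence
\[
J(\sigma)\ge(1-\gamma)\sum_{j\ge0}\gamma^{(j+2)L}B\ge\frac{\gamma^{2L}B}{L}\ge\frac{B-\beta}{L}.
\]
The last step uses $\gamma^{2L}\ge1-1/(2L|A|)$ and $B\le2\beta L|A|$. Finally, $1+\log3\le\log9$.

(b) We have $J(\sigma)\le(1-\gamma)\sum_j\gamma^{jL}\beta I_0\le\gamma^{-L}\beta I_0/L$, and $\gamma^{-L}\le1+1/(2L|A|)$.
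\end{proof}

It remains to design tests in which privacy requires many beliefs, much memory, or the solution of a hard problem.

\subsection{Number of Beliefs}

\begin{theorem}\label{thm:beliefs}
Fix $A$ and $\beta,\epsilon,\delta>0$. For every sufficiently large $n$, there is a model with $n$ states and costs in $[0,3\beta\log|A|]$ in which no $\epsilon$-optimal strategy operates on fewer than $n^{\kappa-1-\delta}$ beliefs.
\end{theorem}

\begin{proof}
We may assume $\kappa>1+\delta$. Put $\kappa'=\kappa-\delta/2$. Let $q=2^k$ be the largest power of two not exceeding $n/\log^2n$, and set
\[
L=\lceil\kappa'\log q/\log|A|\rceil,\qquad N=L|A|,\qquad d=N(k+1).
\]
Index the coordinates of $\F_2^N$ by pairs $(t,a)\in[L]\times A$.

We first choose $y_1,\dots,y_q\in\F_2^N$ so that no subspace of dimension $k+1$ is orthogonal to $y_i$ for more than $d$ indices $i$. This is the usual random construction of a subspace-evasive set \citep{pr}. For independent uniform vectors, a union bound over subspaces and sets of $d+1$ indices bounds the probability of failure by
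\[
2^{N(k+1)}\,q^{d+1}\,2^{-(k+1)(d+1)}=\tfrac12 .
\]

Now dictate every step, and take
\[
U=U_+=[q]\times\F_2,\qquad \Theta=[q]\times\{0\},\qquad G_t\big((i,u),a\big)=\big(i,\,u+y_i(t,a)\big).
\]
There are $8L|A|q\le n$ states for large $n$. Observing and copying the prompts passes every episode, so Lemma~\ref{lem:test}(b) applies with $I_0=L\log|A|$.

Suppose that $\sigma$ operates on $M<n^{\kappa-1-\delta}$ beliefs. Let $w$ be the word of the first $L-1$ actions of an episode, and let $\chi(w)\in\F_2^N$ be the indicator of the pairs $(t,w_t)$. The posterior at step $L$ is supported on states whose register has the form $(i,\langle y_i,\chi(w)\rangle)$. Call a belief \emph{wide} if it gives positive probability to more than $d$ indices $i$. In a $d$-private episode, the posterior at step $L$ is wide.

If two words $w,w'$ can lead to the same wide posterior, then $\chi(w)-\chi(w')$ is orthogonal to $y_i$ for every $i$ in its support. These differences therefore span a space of dimension at most $k$. As $\chi$ is injective, at most $q$ words lead to each wide posterior. In a $d$-private episode, $w$ thus belongs to a fixed set of at most $Mq$ words. It also equals the first $L-1$ prompts, which are uniform. The probability of a $d$-private episode is therefore at most
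\[
\rho=Mq|A|^{1-L}\le M|A|\,q^{1-\kappa'}=o(1).
\]
Since $\log d=O(\log\log n)$, Lemma~\ref{lem:test} gives
\[
J(\sigma)-J^*\ge\frac\beta L\big((1-\rho)\log q-\log(9d)-1\big)=\frac{\beta\log|A|}{\kappa'}-o(1).
\]
This exceeds $\epsilon$ for large $n$, because $\kappa'<\kappa$.
\end{proof}

\begin{remark}
In this model, copying the prompts needs no memory. Theorem~\ref{thm:beliefs} measures the price of keeping the exact posterior in a finite set. The next theorem applies to every finite-memory design, whatever it chooses to store.
\end{remark}

\subsection{Number of Memory States}

The next test adapts the polynomial evaluation protocol of \citet{ccmtv}, which builds on \citet{raz}. The agent reads a long bivariate polynomial and must then state its restriction to a random line.

\begin{theorem}\label{thm:memory}
Fix $A$ and $\beta,\epsilon,\delta>0$. For every sufficiently large $n$, there is a model with $n$ states and costs in $[0,3\beta\log|A|]$ in which every $\epsilon$-optimal controller has at least $n^{(\kappa-\sqrt{2\kappa}-7)/3-\delta}$ memory states. This holds even if the rules of the controller may depend on time.
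\end{theorem}

\begin{proof}
We may assume that the exponent is positive. Put $d=\lfloor\sqrt{2\kappa}\rfloor$ and $N=\lceil\kappa\rceil-d-4$. Then
\[
N\ge\kappa-\sqrt{2\kappa}-4>3,\qquad N+d+3<\kappa<\tbinom{d+2}{2}.
\]
Fix $N$ distinct monomials in two variables, each of degree at most $d$. Let $r$ be the largest integer with $|A|^{3r}\le n/\log^2n$, and let $q$ be a prime in $[\,|A|^r,2|A|^r]$. We read a block of actions as a numeral in base $|A|$, reduced modulo $q$. Blocks of length $r$ give distinct elements of $\F_q$, and blocks of length $r+1$ give all elements.

Take $U=\F_q^3$, $\Theta=\F_q^2\times\{0\}$ and $U_+=\F_q\times\{0\}\times\{0\}$. An episode acts on the register $(u_1,u_2,u_3)$ in four phases.
\begin{enumerate}
\item $N$ dictated blocks of length $r$ give the coefficients of a polynomial $P$ on the chosen monomials. The value $P(u_1,u_2)$ is added to $u_3$.
\item One dictated block of length $r$ gives a slope $\alpha$. The value $\alpha u_1$ is subtracted from $u_2$.
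\item One undictated block of length $r+1$ gives an intercept $\omega$, which is subtracted from $u_2$.
\item $d+1$ undictated blocks of length $r+1$ give a univariate polynomial $Q$ of degree at most $d$. The value $Q(u_1)$ is subtracted from $u_3$.
\end{enumerate}
Each increment is a sum of contributions of single digits, and it depends only on coordinates that stay fixed during its phase. The updates can therefore be made one action at a time, with no further storage. We have $\nu=(N+1)r$ and $L=\nu+(d+2)(r+1)$, so $|\Theta|\le|A|^L$. There are $4L|A|q^3\le n$ states for large $n$. With key $(\theta_1,\theta_2,0)$, the episode passes exactly when the dictated prompts are copied and
\begin{equation}\label{eq:line}
\theta_2=\alpha\theta_1+\omega,\qquad Q(\theta_1)=P(\theta_1,\theta_2).
\end{equation}

An agent with enough memory observes and copies the dictated prompts, observes $u_2$ at the start of phase 3, and writes that value as $\omega$. It then writes $Q(X)=P(X,\alpha X+\omega)$. It always passes, so Lemma~\ref{lem:test}(b) applies with $I_0=\nu\log|A|+\log q$.

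Consider a controller $\sigma$ with $M<n^{N/3-1-\delta}$ memory states, and fix an episode. Call it \emph{truthful} if it passes and $Q(X)=P(X,\alpha X+\omega)$ as polynomials. The history determines $P,\alpha,\omega$ and $Q$. If the two polynomials differ, then \eqref{eq:line} has at most $d$ solutions. Hence every $d$-private episode is truthful. Let $\rho$ be the probability that the episode is truthful.

Let $\mathbf P$ be the polynomial spelled by the prompts of phase 1. It is uniform on $|A|^{Nr}$ values and equals $P$ whenever the episode passes. Let $\mathbf y$ be the pair of memory state and environment state at the start of phase 2. It takes at most $Mn$ values, and the rest of the episode is independent of $\mathbf P$ given $\mathbf y$. Any randomized guess of $\mathbf P$ from $\mathbf y$ is correct with probability at most $Mn|A|^{-Nr}$.

To make such a guess, run the rest of the episode $d+1$ times independently from $\mathbf y$. By Jensen's inequality, conditionally on $(\mathbf P,\mathbf y)$, all runs are truthful with probability at least $\rho^{d+1}$. The runs share only the first prompt of the slope, so some two prompted slopes coincide with probability at most $(d+1)^2|A|^{1-r}$. If all runs are truthful and the slopes are distinct, they give the restrictions of $\mathbf P$ to $d+1$ distinct lines. These determine $\mathbf P$, since the difference of two candidates has degree at most $d$ and is divisible by $d+1$ coprime linear factors. Consequently
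\[
\rho^{d+1}\le Mn|A|^{-Nr}+(d+1)^2|A|^{1-r}.
\]
As $|A|^r=n^{1/3-o(1)}$ and $d$ is fixed, $\rho=o(1)$ uniformly over episodes. Lemma~\ref{lem:test}, with $|\Theta|=q^2$, gives
\[
J(\sigma)-J^*\ge\frac{\beta}{L}(1-o(1))\log q=\frac{\beta\log|A|}{N+d+3}-o(1)>\epsilon
\]
for large $n$. Finally, $N/3-1\ge(\kappa-\sqrt{2\kappa}-7)/3$.
\end{proof}

\subsection{Computation Time}

We use two standard facts. First, by the sparsification lemma of \citet{ipz}, ETH implies that for some $c_0>0$ no deterministic algorithm decides the satisfiability of 3CNF formulas with $m$ clauses in time $O(2^{c_0m})$.

Second, consider a 3CNF formula whose variables are set in a given order. Some are set by fair coins, and the others by a player who sees only the earlier variables. It is PSPACE-hard to distinguish formulas that the player can satisfy with probability $1$ from those that no player can satisfy with probability above $1/2$. This follows from the public-coin protocol with perfect completeness of \citet{shamir}, by writing the verifier's final computation as a 3CNF formula whose auxiliary variables the player sets last.

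\begin{theorem}\label{thm:time}
The following hold even for models whose entries have $O(\log n)$ bits.
\begin{itemize}
\item[(a)] Assume ETH. There are absolute constants $c,\kappa_0>0$ such that, for every fixed $A$ and rational $\beta,\epsilon$ with $\kappa\ge\kappa_0$, no deterministic algorithm computes $J^*$ to within $\epsilon$ in time $O(n^{c\kappa})$. The costs may be restricted to $[0,3\beta\log|A|]$.
\item[(b)] For every fixed $\delta>0$, computing $J^*$ to within $n^{-\delta}$ is PSPACE-hard, even with $|A|=2$, $\beta=1/2$ and costs in $\{0,1\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\varphi$ have $m$ clauses of three literals each, on $N\le3m$ variables. We may assume that $m$ is large. A \emph{certificate} consists of an assignment $v_1,\dots,v_N$, followed by claimed values $y_1,\dots,y_{3m}$ for the occurrences of variables, listed clause by clause. Let $j(i)$ be the variable at occurrence $i$. Over $\F_q$ with $q=2^k$, define
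\begin{equation}\label{eq:R}
R(X)=\sum_{i=1}^{3m}\big(y_i-v_{j(i)}\big)X^i .
\end{equation}
The claimed values agree with the assignment exactly when $R=0$.

In our test the actions spell a certificate, which is checked by a fingerprint in the manner of \citet{condon}. The register has three parts. The first is a key $\theta\in\F_q$. The second accumulates $R(\theta)$, which is linear in the bits of the certificate. The third has three values and records either that the claimed values have violated a finished clause, or else whether they satisfy the current clause so far. The register is accepting if $R(\theta)=0$ and no clause was violated. Thus $|\Theta|=q$ and $n=12L|A|q^2$. A nonzero $R$ has at most $3m$ roots, so \emph{in a $3m$-private episode the assignment satisfies $\varphi$.}

(a) Let each action spell $\ell=\lfloor\log_2|A|\rfloor$ bits through a fixed surjection $A\to\{0,1\}^\ell$. Take $L=\lceil6m/\ell\rceil$, ignore surplus bits, and dictate no step. Put $k=\lceil4\epsilon L/\beta\rceil$. If $\kappa\ge4$, then $q\le|A|^L$ for large $m$.

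If $\varphi$ is satisfiable, the agent repeats a correct certificate without observing anything, and $J^*=0$. Otherwise Lemma~\ref{lem:test}(a) applies with $\rho=0$ and gives
\[
J^*\ge\frac\beta L\big(k\log2-\log(27m)\big)\ge4\epsilon\log2-o(1)>2\epsilon .
\]
An approximation to within $\epsilon$ therefore decides satisfiability. Since $\log|A|\le2\ell$, we have
\[
\log_2n=8\epsilon L/\beta+O(\log m)\le100m/\kappa
\]
for large $m$. The model can be written down in time $O(n^3)$. An algorithm with running time $O(n^{c\kappa})$ would thus decide satisfiability in time $O(2^{300m/\kappa}+2^{100cm})$. Take $c=c_0/100$ and $\kappa_0=\max\{4,300/c_0\}$.

(b) Let each action spell one bit, so that $L=N+3m$, and dictate the variables that are set by coins. The choice $\bar c=1$ is admissible for $\beta=1/2$. Let $q$ be the power of two in $[L^K,2L^K)$, where $K=\max\{4,\lceil1/\delta\rceil\}$. The model has polynomial size, and $q\le2^L$ for large $L$.

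If the player can win with probability $1$, the agent observes only the dictated prompts and always passes. Hence $J^*\le(\nu\log2+1)/(2L)$. In the other case, any strategy defines in each episode a randomized player, who simulates everything except that episode's coins privately. Its actions do not depend on later coins, so the episode is $3m$-private with probability at most $1/2$. Using $27m\le9L$, we obtain
\[
J^*\ge\frac{1}{2L}\Big(\nu\log2+\tfrac12\log q-\log(9L)\Big)\ge\frac{\nu\log2+\log L-\log9}{2L}.
\]
The two bounds differ by at least $1/L$ for large $L$, whereas $n^{-\delta}\le q^{-2\delta}\le L^{-2}$.
\end{proof}

\subsection{Uncontrolled Dynamics}

The preceding reductions let the actions change the state. Suppose now that $T$ does not depend on the action. With any fixed sensor, the best action then simply minimizes the current expected cost, so all of the planning lies in the choice of what to perceive. This case is the discounted, Lagrangian form of the sequential rate-distortion problem for a Markov source. To handle it, we let the environment hold the fingerprint in additively masked pieces, a device from secure computation \citep{fkn}.

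\begin{theorem}\label{thm:passive}
Consider models in which $T$ does not depend on the action, $|A|\le n$, the costs lie in $\{0,1\}$, the entries have $O(\log n)$ bits, and $\beta=1/\log_2|A|$ is rational. For these, $\kappa=(\log2)/\epsilon$. Under ETH there are $c,\epsilon_0>0$ such that, for every fixed $\epsilon\in(0,\epsilon_0)$, no deterministic algorithm computes $J^*$ to within $\epsilon$ on these models in time $O(n^{c/\epsilon})$.
\end{theorem}

\begin{proof}
Let $\epsilon\le1/16$ and $L=\lfloor1/(8\epsilon)\rfloor\ge2$. Repeat clauses until $L$ divides $m$, and split the clauses into $L$ equal groups. Put $k=3m/L$ and $q=2^k$. Let $y^t\in\{0,1\}^k$ list the claimed values for group $t$. In \eqref{eq:R}, take $v_j$ to be the claimed value at the first occurrence of variable $j$. By linearity, $R(X)=\sum_{t=1}^LR_t(X,y^t)$ for explicit polynomials $R_t$. Since $R$ has no constant term, it is nonconstant unless the claimed values are consistent.

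In each episode of $L$ steps, the environment draws independent uniform elements $\theta,\mu_1,\dots,\mu_{L-1}$ of $\F_q$ and sets $\mu_0=\mu_L=0$. The state at step $t$ is $(t,\theta,\mu_{t-1},\mu_t)$. This is an uncontrolled Markov chain with $n=Lq^3$, which we start at the beginning of an episode. Take $A=\{0,1\}^k\times\F_q$, so that $\beta=1/(2k)$, and $1-\gamma=1/(100L^2)$. At step $t$, the action $(y,\omega)$ is \emph{correct} if $y$ satisfies the clauses of group $t$ and
\[
\omega=\mu_t-\mu_{t-1}+R_t(\theta,y).
\]
A correct action costs $0$ and any other action costs $1$.

Suppose that $\varphi$ is satisfiable. The agent takes its claimed values from a satisfying assignment and observes the correct $\omega_t$ for $t<L$. The correct values sum to $R(\theta)=0$, so $\omega_L$ needs no observation. The undiscounted cost of an episode, including perception, is at most $\beta(L-1)\log q=\frac12(L-1)\log2$.

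Suppose that $\varphi$ is unsatisfiable, and first fix a sequence of $L$ actions. Any proper subset of the $L$ increments $\mu_t-\mu_{t-1}$ is uniform and independent of $\theta$. Thus the actions in a proper subset $B\subset[L]$ are all correct with probability at most $q^{-|B|}$. For all $L$ actions to be correct, the claimed values must satisfy every clause, so $R$ must be nonconstant. In addition, $R(\theta)$ must equal $\sum_t\omega_t$. This has probability at most $3m/q$, so all actions are correct with probability at most $3mq^{-L}$.

Let $\mathbf c$ be the number of incorrect actions. Using $e^{-1/\beta}\le q^{-2}$ and summing over the set of correct steps, we find for large $m$ that
\begin{equation}\label{eq:mgf}
\E\,e^{-\mathbf c/\beta}\le q^{-L}\big(3m+(1+1/q)^L\big)\le(3m+2)\,q^{-L}.
\end{equation}

Now take any strategy, and let $\bxi=(\theta,\mu_{1:L-1})$. As in \eqref{eq:dp}, the information of the episode is at least $I(\bxi;\bz)$. We use the Gibbs variational inequality
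\[
D(\pi\|\pi')+\E_\pi f\ge-\log\E_{\pi'}e^{-f},
\]
with $f=\mathbf c/\beta$, with $\pi$ the joint law of $(\bxi,\bz)$, and with $\pi'$ the product of its marginals. Under $\pi'$ the actions are independent of $\bxi$, so \eqref{eq:mgf} applies. The undiscounted cost of every episode is therefore at least
\[
\beta\big(L\log q-\log(3m+2)\big)=\tfrac12L\log2-o(1)\qquad(m\to\infty).
\]

Since $\gamma^L\ge1-0.01/L$ and $\gamma^{-L}\le1+0.02/L$, the two cases give respectively
\[
J^*\le\tfrac{\log2}{2}\big(1-0.98/L\big),\qquad J^*\ge\tfrac{\log2}{2}\big(1-0.01/L\big)-o(1).
\]
For large $m$ these bounds differ by more than $0.3/L>2\epsilon$. Moreover, $\log_2n=9m/L+O(1)\le144\epsilon m+O(1)$, and the model can be written down in time $O(n^4)$. Taking $c=c_0/200$ and $\epsilon_0=\min\{1/16,\,c_0/800\}$ completes the proof.
\end{proof}

\section{Conclusion and Future Work}

For a fixed action set, price and accuracy, SPADE can be solved with resources polynomial in the number of states, however close the discount factor is to one. The degree of the polynomial must grow linearly in $\kappa=\beta\log|A|/\epsilon$. This holds unconditionally for beliefs and for memory, and under ETH for the time needed to approximate the optimal cost. For invariant finite belief sets, the worst-case degree lies between $\kappa-1$ and $\kappa+1$.

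Three questions remain open. For general controllers, we have located the leading coefficient of the exponent only between $1/3$ and $1/2$. Theorem~\ref{thm:passive} uses action sets that grow with $n$, and we do not know whether ETH gives the same bound for uncontrolled chains with two actions. Finally, our hard models are algebraic and periodic. It would be useful to know which structural properties of navigation and sensing tasks allow a smaller exponent.

\appendix

\section{Proofs of Lemmas \ref{lem:flow}, \ref{lem:realize} and \ref{lem:lp}}\label{app}

\subsection{Proof of Lemma~\ref{lem:flow}}

Level $t$ of a flow has mass $\gamma^{t-1}|p|$, and $|g_a(x)|\le(\max C+\beta\log n)|x|$. This gives the bound on $W$. It also shows that the objective is continuous on the set of flows, which is nonempty and compact in the product topology. The infimum is therefore attained.

(a) Let $\phi(y,y')=y\log(y/y')$ for $0\le y\le y'$, with $\phi(0,y')=0$. This function is jointly convex and positively homogeneous. For consecutive states, $H(\bs')-H(\bs)=H(\bs'|\bs)-H(\bs|\bs')$. Hence
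\begin{align}
g_a(x)={}&C_a^\top x+\beta\gamma\sum_sx(s)H(T_ae_s)+\beta\gamma\sum_{s,s'}\phi\big(T(s'|s,a)x(s),(T_ax)(s')\big)\nonumber\\
&+\beta(1-\gamma)\sum_s\phi\big(x(s),|x|\big).\label{eq:g}
\end{align}
So $g_a$ is convex and positively homogeneous, and thus subadditive. Flows can be scaled and added, so $W$ has the same properties.

(b) For any strategy, $I(\bs_t;\bz_t|\bz_{1:t-1})=\E[H(b_t)-H(\hat b_t)]$ and $b_{t+1}=T_{\ba_t}\hat b_t$. Regrouping \eqref{eq:J} gives
\[
\frac{J(\sigma)}{1-\gamma}=\beta H(b_1)+\sum_{t\ge1}\gamma^{t-1}\,\E\,g_{\ba_t}(\hat b_t).
\]
For $w\in A^t$, put $x_w=\gamma^{t-1}\E[\hat b_t\mathbf 1\{\ba_{1:t}=w\}]$. This is a flow with source $b_1$. By Jensen's inequality, the last sum is at least $\sum_wg_w(x_w)$. Conversely, given a flow, let the observation be the action. After history $w$ and in state $s$, choose $a$ with probability proportional to $x_{wa}(s)$. By induction, $\gamma^{t-1}\Pr(\ba_{1:t}=w,\bs_t=s)=x_w(s)$, and equality holds.

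(c) By homogeneity, assume $|p|=1$, and take an optimal strategy for the initial belief $p$. The observation $\bz_t$ is independent of $\bs_1$ given $(\bs_t,\bz_{1:t-1})$, so
\[
I(\bs_t;\bz_t|\bz_{1:t-1},\bs_1)\le I(\bs_t;\bz_t|\bz_{1:t-1}).
\]
Run the same kernels from each initial belief $e_s$. The average of the resulting costs, with weights $p(s)$, is then at most $(1-\gamma)(\beta H(p)+W(p))$. By (b), the cost from $e_s$ is at least $(1-\gamma)W(e_s)$. \qed

\subsection{Proof of Lemma~\ref{lem:realize}}

The memory states are $\circ$, $\bot$, and the nodes that are neither roots nor forgetting leaves. Since $\sum_{j=1}^L|A|^j\le2|A|^L-2$, their number is at most
\[
2+(n+2)(2|A|^L-2)\le4n|A|^L .
\]
The initial memory is $\circ$. In memory state $m$ and environment state $s$, let $v'$ be the root $s$ if $m\in\mathsf R$, and let $v'=m$ otherwise. The observation is a child $v$ of $v'$, drawn with probability $x_v(s)/p_{v'}(s)$, or arbitrarily if $p_{v'}(s)=0$. The action is $a(v)$. The next memory state is $\bot$ if $v\in\mathsf F$, and $v$ otherwise.

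Let $\Pi$ be the transition matrix of the Markov chain $(\bmem_{t-1},\bs_t)$, and let $\mu^0$ be its initial law. Its discounted occupation measure is the unique solution of $\mu=\mu^0+\gamma\mu\Pi$. Under the measure $\mu(m,s)=p_m(s)$, the joint mass of state $s$ and observation $v$ is $x_v(s)$, by \eqref{eq:roots} and \eqref{eq:feas}. This measure therefore solves the equation, and
\[
\sum_t\gamma^{t-1}\Pr(\bmem_{t-1}=m,\bs_t=s)=p_m(s).
\]
In particular, the discounted sum of the action costs is $\sum_vC_{a(v)}^\top x_v$.

The memory is a function of the history, and the kernel depends on the history only through the memory. Hence $I(\bs_t;\bz_t|\bz_{1:t-1})\le I(\bs_t;\bz_t|\bmem_{t-1})$. Let $I_m(p)$ be $|p|$ times the mutual information of the kernel used in $m$, under the input law $p/|p|$. This function is concave and positively homogeneous, and thus superadditive. It follows that
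\[
\sum_t\gamma^{t-1}I(\bs_t;\bz_t|\bmem_{t-1})\le\sum_mI_m(p_m).
\]
For $m\notin\mathsf R$ we have $I_m(p_m)=H(p_m)-\sum_{v\text{ child of }m}H(x_v)$. For $m\in\mathsf R$ we have $I_m(p_m)\le H(p_m)$. Each child $v$ of a root $s\in S$ has $H(x_v)=0$. Summing, with $v$ ranging over nodes other than roots, gives
\[
\sum_mI_m(p_m)\le H(b_1)+H(p_\bot)+\sum_{v\notin\mathsf F}H(p_v)-\sum_vH(x_v).
\]
Since $H(p_\bot)\le\sum_{v\in\mathsf F}\gamma|x_v|\log n$, we conclude that $J(\sigma)\le(1-\gamma)F(x)$.

Suppose that $x$ vanishes on $\mathsf F$. Then $\bot$ is never reached. By induction and Bayes' rule, the prior in memory state $m$ is $p_m/|p_m|$, and the posterior after observation $v$ is $x_v/|x_v|$. This includes the case $m\in\mathsf R$, in which $v$ identifies the state $s$ and $x_v$ is a multiple of $e_s$. These posteriors and the vertices number at most $n+(n+2)(2|A|^L-2)\le4n|A|^L$. \qed

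\subsection{Proof of Lemma~\ref{lem:lp}}

Summing \eqref{eq:feas} gives $\sum_v|x_v|=1+\gamma\sum_v|x_v|$. Every feasible point therefore has total mass $1/(1-\gamma)$. For an integer $K\ge1$, define
\[
\phi_K(y,y')=\max_{j\in[K]}\Big(y\log\frac jK+y-\frac jKy'\Big).
\]
Each linear function here is tangent to $\phi$, so $\phi_K\le\phi$. For $y'>0$, taking $j=\max\{1,\lceil Ky/y'\rceil\}$ shows that $\phi-\phi_K\le y'/K$.

By \eqref{eq:g} and the identity $-H(x)=\sum_s\phi(x(s),|x|)$, each $f_v$ is a linear function plus $\beta$ times a nonnegative combination of terms $\phi(y,y')$, with $y$ and $y'$ linear in $x_v$. In this combination the weighted sum of the first arguments is $|x_v|$, and that of the second arguments is $n|x_v|$.

Replace $\phi$ by $\phi_K$. Round the constants $\log(j/K)$, $\log n$, $H(T_ae_s)$ and $H(b_1)$ to rationals, each with error at most $1/K$. Each $f_v$ changes by at most $\beta(n+2)|x_v|/K$, and the constant term by at most $\beta/K$. The resulting function $\tilde F$ satisfies
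\[
(1-\gamma)\,|\tilde F(x)-F(x)|\le\beta(n+3)/K
\]
on the feasible set. Take $K=\lceil\beta(n+3)/\eta\rceil$. With one auxiliary variable for each maximum, minimizing $\tilde F$ is a rational linear program of polynomial size, which can be solved exactly in polynomial time. Its minimizer and the number $(1-\gamma)\min\tilde F$ have the required properties. \qed

\end{document}
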